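# A Short Proof of the Sample Complexity of Spectral Reweighting under Intent Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate a contextual bandit policy on a new population, the logged data must be reweighted. Under the intent-shift model, the weights can be estimated from three conditionally independent classifiers by a spectral procedure. The main theorem on this procedure states that $O(\epsilon^{-2}\log(1/\delta))$ samples give accuracy $\epsilon$ with probability $1-\delta$. Its existing proof tracks the sampling error through an inverse, a triple product and a whitening transformation.

We give a shorter, self-contained proof. In the coordinates of the hidden intent, the confusion matrices cancel exactly from the empirical eigenvalue problem. After concentration, only a one-line matrix identity and a dimension count remain. The constants are explicit and improve on those of the original argument. We also analyze the alignment step, which that argument takes for granted.

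## 1. Introduction

Off-policy evaluation estimates the reward of a policy from data logged under another one. When the population of users also changes, each logged example needs an additional weight. The paper *A Spectral Method for Off-Policy Evaluation in Contextual Bandits under Distribution Shift* (Anonymous), which we call the original paper, attributes this change to a hidden categorical intent $h$. The weight is then the ratio $\psi(h)$ of the target and source probabilities of $h$. Its main result, Theorem 3.7, says that a spectral estimator achieves $\|\hat\psi-\psi\|_\infty\le\epsilon$ with probability $1-\delta$ from $\max\{N_0,C\epsilon^{-2}\log(6/\delta)\}$ samples per domain.

The original proof first verifies the procedure on population moments (its Lemmas 3.4–3.6). It then bounds the error of the raw moments (Lemma C.2), of an inverse (Facts C.4 and C.5), of a triple product (Lemma C.3), and of the whitened spectrum (Lemma C.1). For the last step it refers to a whitening perturbation argument of Chaganty & Liang (2013).

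In this paper we change coordinates before taking norms. Two confusion matrices cancel inside the triple product, and the third is a change of basis that does not affect the eigenvalues. This leaves two nearly diagonal quadratic forms, which can be compared directly. No population whitening matrix is constructed, and no perturbation bound for an inverse, a square root or an eigenvalue is invoked. The only outside tools are McDiarmid's inequality and the spectral theorem.

Appendix A contains the whole replacement for the original proof. Appendices B and C treat questions that the original proof does not address: whether the eigenvalues receive the right labels, and what happens in degenerate models.

### 1.1. Related Work

**Distribution shift** Lipton et al. (2018) estimate label-shift weights by inverting a confusion matrix learned from labeled source data. Roberts et al. (2022) study label shift when no domain is labeled. The estimator considered here is due to the original paper, and we know of no other analysis of it.

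**Spectral methods and crowdsourcing** Matrix methods for latent classes go back to Green (1951) and Anderson (1954). The three-view symmetrization comes from Anandkumar et al. (2012). Chaganty & Liang (2013) and Zhang et al. (2014) give the closest finite-sample analyses of whitening-based estimators. Our concentration step is the standard one, used for example by Hsu et al. (2012). The cancellation of a mixing matrix from an estimator is known in source separation as equivariance (Cardoso & Laheld, 1996).

**Generalized eigenvalues** Our dimension count is the classical argument behind the Courant–Fischer theorem. The inequality it gives is a Weyl-type bound for definite matrix pairs, of a kind well known in numerical analysis (Stewart & Sun, 1990; Nakatsukasa, 2010). Our contribution is the reduction of the whole estimator to this elementary situation. For alignment we use the usual eigenvector residual estimate and the estimate behind the Lévy–Desplanques theorem.

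## 2. Setting and notation

There are two domains $u\in\{\mathcal S,\mathcal T\}$. In domain $u$, an intent $h\in[K]$, $K\ge2$, is drawn from $p_u$. A context $x$ is then drawn from a conditional law that does not depend on $u$. Put
$$\Lambda_u=\operatorname{diag}(p_u),\qquad \psi(h)=p_{\mathcal T}(h)/p_{\mathcal S}(h).$$

**Problem** [*Estimating the reweighting factor*] Estimate $\psi$ from $n_u$ i.i.d. contexts in each domain, with the intents unobserved.

**Definition 2.1** (Confusion and Co-occurrence Matrices). *For mappers $f_a,f_b,f_c:\mathcal X\to[K]$ and distinct $\alpha,\beta\in\{a,b,c\}$, let*
$$(C_\alpha)_{ih}=\Pr[f_\alpha(x)=i\mid h],\qquad (M_u^{\alpha\beta})_{ij}=\Pr\nolimits_u[f_\alpha(x)=i,\ f_\beta(x)=j].$$
*The matrix $\widehat M_u^{\alpha\beta}$ contains the corresponding sample frequencies.*

**Assumption 2.2** (Conditional Independence). *Given $h$, the outputs of the three mappers are independent.*

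**Assumption 2.3** (Nondegeneracy). *The numbers $\sigma=\min_\alpha\sigma_{\min}(C_\alpha)$ and $p_*=\min_{u,h}p_u(h)$ are positive.*

Assumption 2.3 is implicit in the original paper: it holds exactly when the singular values in the denominators of its Lemmas C.1 and C.3 are nonzero.

We write $p_{\min}=\min_h p_{\mathcal S}(h)$ and $\psi_{\max}=\max_h\psi(h)\le1/p_{\min}$. An unmarked norm is the Euclidean or operator norm, and $\operatorname{sym}(A)=(A+A^\top)/2$. For the analysis only, we renumber the intents, and the mapper outputs with them, so that
$$\psi(1)\le\dots\le\psi(K).$$

## 3. Our Approach

We recall the estimator, state the steps of the argument, and then give the finite-sample result.

### 3.1. The Spectral Estimator

The following combines Procedures 2 and 3 of the original paper.

---

**Procedure 1** Spectral estimation of $\psi$

**Input:** $\widehat M_u^{cb},\widehat M_u^{ab},\widehat M_u^{ac}$ for $u\in\{\mathcal S,\mathcal T\}$

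**Output:** $\hat\psi$

1. Set $\widehat M_u=\operatorname{sym}\big(\widehat M_u^{cb}(\widehat M_u^{ab})^\dagger\widehat M_u^{ac}\big)$ for each $u$.
2. Diagonalize $\widehat M_{\mathcal S}=U\Sigma U^\top$ and set $\widehat W=U\Sigma^{-1/2}$.
3. Find the eigenvalues $\lambda_1\le\dots\le\lambda_K$ and orthonormal eigenvectors $v_1,\dots,v_K$ of $\widehat W^\top\widehat M_{\mathcal T}\widehat W$.
4. Form $\widehat C$ from the columns $\widehat W^{-\top}v_k$, each scaled to have unit $\ell_1$ norm and nonnegative sum.
5. Choose a permutation matrix $T$ minimizing $\|I-\widehat CT\|_F$. Return $\hat\psi=(\lambda_1,\dots,\lambda_K)T$.

---

We have fixed conventions that the original pseudocode leaves implicit. It treats the triple products as symmetric, as the identity $\widehat W^\top\widehat M_{\mathcal S}\widehat W=I$ requires, so line 1 takes symmetric parts. Line 4 undoes the whitening, following its Appendix A.4, and fixes the signs. The norm in line 5 is unspecified there. Our positive results hold with the same proofs for the operator norm.

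### 3.2. Reduction to Intent Coordinates

Fix $0<\eta\le p_*/8$. Let $\mathcal E$ be the event that all six input matrices satisfy $\|\widehat M_u^{\alpha\beta}-M_u^{\alpha\beta}\|\le\sigma^2\eta$, and put
$$r=\frac{8\eta(1+\psi_{\max})}{p_{\min}}.$$

**Lemma 3.1** (Concentration). *If $0<\delta<1$ and $n_{\mathcal S},n_{\mathcal T}\ge4\sigma^{-4}\eta^{-2}\log(6/\delta)$, then $\Pr[\mathcal E]\ge1-\delta$.*

**Removing the confusion matrices** The rest of the argument is deterministic. Its main step shows that both empirical moments are nearly diagonal in the same basis.

**Lemma 3.2** (Cancellation). *On $\mathcal E$, we have $\widehat M_u=C_c\widehat\Lambda_uC_c^\top$ for a symmetric matrix $\widehat\Lambda_u$ with $\|\widehat\Lambda_u-\Lambda_u\|\le4\eta$.*

The eigenvalues can now be compared with the ratios of the diagonal entries. No gap between these ratios is needed.

**Lemma 3.3** (Comparison). *On $\mathcal E$, the matrix $\widehat M_{\mathcal S}$ is positive definite and $|\lambda_k-\psi(k)|\le r$ for every $k$.*

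**Alignment** The original proof assumes that each eigenvalue is attached to the correct intent. To verify this for line 5, define
$$\Delta=\min_{h\ne k}|\psi(h)-\psi(k)|,\qquad \gamma=\min\Big\{1,\ \min_{T\ne I}\|I-C_cT\|_F-\|I-C_c\|_F\Big\},$$
where $T$ ranges over permutation matrices. The condition $\gamma>0$ says that line 5 would choose correctly if it were given $C_c$ itself. Since line 5 maximizes the trace, this holds whenever each diagonal entry of $C_c$ is the strict maximum of its column.

**Lemma 3.4** (Alignment). *Suppose that $\Delta,\gamma>0$ and $r\le\gamma\Delta/(8K)$. On $\mathcal E$, Procedure 1 returns $\hat\psi(k)=\lambda_k$ for every $k$.*

Lemmas 3.1–3.3 are proved in Appendix A, and Lemma 3.4 in Appendix B.

### 3.3. Finite Sample Analysis

**Theorem 3.5** (Sample Complexity). *Under Assumptions 2.2 and 2.3, let $\epsilon>0$, $0<\delta<1$, and*
$$C=\frac{256(1+\psi_{\max})^2}{\sigma^4p_{\min}^2},\qquad N_0\ge\frac{256}{\sigma^4p_*^2}\log\frac6\delta .$$
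*Suppose that $n_{\mathcal S},n_{\mathcal T}\ge\max\{N_0,\frac{C}{\epsilon^2}\log\frac6\delta\}$.*

*(i) With probability at least $1-\delta$, the correctly aligned estimate $\hat\psi=(\lambda_1,\dots,\lambda_K)$ satisfies $\|\hat\psi-\psi\|_\infty\le\epsilon$.*

*(ii) If also $\Delta,\gamma>0$ and $N_0\ge\frac{64K^2C}{\gamma^2\Delta^2}\log\frac6\delta$, the same guarantee holds for the output of Procedure 1 with its own alignment.*

The proof is in Appendix A.4.

**Remark.** *Part (i) is the original Theorem 3.7 as it is analyzed there, with the alignment taken as correct. Part (ii) removes that supposition at a cost in $N_0$ only. For $\epsilon\le1$, the requirements on $N_0$ can be absorbed into $C$, so that neither constant depends on $\epsilon$ or $\delta$.*

**Remark.** *The original constants also depend on the intent probabilities, through the smallest singular values of the moment matrices. Bounding those singular values below by $\sigma^2p_*$ in the original Lemmas C.1 and C.3 gives a sample size that scales as $\sigma^{-16}$. Here it scales as $\sigma^{-4}$.*

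## 4. Analyses and Guarantees in Degenerate Cases

The original statement does not mention target probabilities equal to zero, or ties among the ratios. The restrictions we have placed on them cannot simply be dropped.

**Proposition 4.1** (Degenerate Models). *There is a model with $\sigma,p_{\min}>0$ and $p_*=0$ for which no constants give the guarantee of Theorem 3.5(i). There is a model with $\sigma,p_*,\gamma>0$ and $\Delta=0$ for which no constants give the guarantee of Theorem 3.5(ii). This remains so if $N_0$ may grow linearly in $\log(6/\delta)$.*

By part (i) of the theorem, the second failure is due to the labeling rule alone. It can be repaired when $C_c$ is diagonally dominant. Let $R=\widehat M_{\mathcal T}\widehat M_{\mathcal S}^{-1}$, and replace lines 4 and 5 by
$$\hat\psi(h)\in\operatorname*{arg\,min}_{\lambda\in\{\lambda_1,\dots,\lambda_K\}}\ \min_{\xi}\|(R-\lambda I)\xi\|,\tag{1}$$
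where $\xi$ ranges over probability vectors with $\xi_h\ge1/2$. The inner problem is convex.

**Proposition 4.2** (Alignment without a Gap). *Suppose that $(C_c)_{hh}\ge(1+\theta)/2$ for all $h$, where $\theta>0$. Then the guarantee of Theorem 3.5(i) holds for the output of (1), with $C$ multiplied by $36K/(\sigma\theta)^2$.*

Both proofs are in Appendix C.

## 5. Conclusion

We derived the sample complexity of spectral reweighting from concentration, an exact cancellation and a dimension count. Working in intent coordinates removes the need to analyze the error of whitening and improves the dependence on the confusion matrices. The same coordinates justify the original alignment rule for distinct ratios and give a replacement that tolerates ties. A natural next step is a regularized estimator that allows intents to be absent from the target domain.

## References

Anandkumar, A., Foster, D. P., Hsu, D., Kakade, S. M., and Liu, Y.-K. A spectral algorithm for latent Dirichlet allocation. *NIPS*, 2012.

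Anderson, T. W. On estimation of parameters in latent structure analysis. *Psychometrika*, 19:1–10, 1954.

Anonymous. A spectral method for off-policy evaluation in contextual bandits under distribution shift. Manuscript submitted to ICML.

Cardoso, J.-F. and Laheld, B. H. Equivariant adaptive source separation. *IEEE Transactions on Signal Processing*, 44:3017–3030, 1996.

Chaganty, A. T. and Liang, P. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013. arXiv:1306.3729.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Second edition, Wiley, 2006.

Green, B. F. A general solution for the latent class model of latent structure analysis. *Psychometrika*, 16:151–166, 1951.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78:1460–1480, 2012.

Lipton, Z. C., Wang, Y.-X., and Smola, A. Detecting and correcting for label shift with black box predictors. *ICML*, 2018. arXiv:1802.03916.

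McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

Nakatsukasa, Y. Perturbation behavior of a multiple eigenvalue in generalized Hermitian eigenvalue problems. *BIT Numerical Mathematics*, 50:109–121, 2010.

Roberts, M., Mani, P., Garg, S., and Lipton, Z. C. Unsupervised learning under latent label shift. *NeurIPS*, 2022. arXiv:2207.13179.

Stewart, G. W. and Sun, J.-G. *Matrix Perturbation Theory*. Academic Press, 1990.

Zhang, Y., Chen, X., Zhou, D., and Jordan, M. I. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *NIPS*, 2014. arXiv:1406.3824.

# Appendix

## A. Finite Sample Analysis of the Estimator

### A.1. Proof for Lemma 3.1

We use McDiarmid's inequality (1989): if a function $\Phi$ of $n$ independent variables changes by at most $b$ when one variable changes, then $\Pr[\Phi>\mathbb E\Phi+s]\le e^{-2s^2/(nb^2)}$ for $s>0$.

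*Proof.* Each input matrix is an average of $n=n_u$ i.i.d. matrices of the form $e_ie_j^\top$. Its Frobenius error $\Phi$ therefore satisfies $\mathbb E\Phi^2\le1/n$, and changing one sample changes $\Phi$ by at most $\sqrt2/n$. With probability at least $1-\delta/6$,
$$\Phi\le\frac{1+\sqrt{\log(6/\delta)}}{\sqrt n}\le2\sqrt{\frac{\log(6/\delta)}n}\le\sigma^2\eta .$$
Take a union bound over the six matrices. $\square$

### A.2. Proof for Lemma 3.2

*Proof.* Conditioning on $h$ gives $M_u^{\alpha\beta}=C_\alpha\Lambda_uC_\beta^\top$. Define $X,Y,Z$ by
$$\widehat M_u^{cb}=C_cXC_b^\top,\qquad \widehat M_u^{ab}=C_aYC_b^\top,\qquad \widehat M_u^{ac}=C_aZC_c^\top .$$
On $\mathcal E$, each of $X,Y,Z$ is within $\eta$ of $\Lambda_u$, because $\|C_\alpha^{-1}\|\le1/\sigma$. Since $\Lambda_u\succeq8\eta I$, we have $\|Yy\|\ge7\eta\|y\|$ for all $y$. Hence the pseudoinverse in line 1 is an inverse, and $C_a$ and $C_b$ cancel:
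$$\widehat M_u^{cb}(\widehat M_u^{ab})^{-1}\widehat M_u^{ac}=C_c\,XY^{-1}Z\,C_c^\top .$$
The identity
$$XY^{-1}Z=X-Y+Z+(X-Y)Y^{-1}(Z-Y)$$
gives $\|XY^{-1}Z-\Lambda_u\|\le3\eta+(2\eta)^2/(7\eta)\le4\eta$. Taking symmetric parts does not increase the norm, so $\widehat\Lambda_u=\operatorname{sym}(XY^{-1}Z)$ is as required. $\square$

### A.3. Proof for Lemma 3.3

*Proof.* Lemma 3.2 gives $\widehat\Lambda_{\mathcal S}\succeq(p_{\min}/2)I$, so $\widehat M_{\mathcal S}$ is positive definite. By lines 2 and 3, the vectors $y_j=C_c^\top\widehat Wv_j$ form a basis with
$$y_i^\top\widehat\Lambda_{\mathcal S}y_j=\mathbb 1[i=j],\qquad y_i^\top\widehat\Lambda_{\mathcal T}y_j=\lambda_j\mathbb 1[i=j].$$
Fix $k$. The dimensions of $\operatorname{span}(y_k,\dots,y_K)$ and $\operatorname{span}(e_1,\dots,e_k)$ sum to $K+1$, so the two spaces share a unit vector $y$. Membership in the first gives $y^\top\widehat\Lambda_{\mathcal T}y\ge\lambda_k\,y^\top\widehat\Lambda_{\mathcal S}y$. Membership in the second gives $y^\top(\Lambda_{\mathcal T}-\psi(k)\Lambda_{\mathcal S})y\le0$. As $\|\widehat\Lambda_u-\Lambda_u\|\le4\eta$, it follows that
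$$(\lambda_k-\psi(k))\,y^\top\widehat\Lambda_{\mathcal S}y\ \le\ y^\top\big(\widehat\Lambda_{\mathcal T}-\psi(k)\widehat\Lambda_{\mathcal S}\big)y\ \le\ 4\eta(1+\psi(k)).$$
Since $y^\top\widehat\Lambda_{\mathcal S}y\ge p_{\min}/2$, we obtain $\lambda_k-\psi(k)\le r$.

For a unit vector in $\operatorname{span}(y_1,\dots,y_k)\cap\operatorname{span}(e_k,\dots,e_K)$, the displayed inequalities hold in reverse, with $-4\eta$ in place of $4\eta$. Thus $\lambda_k-\psi(k)\ge-r$. $\square$

### A.4. Proof for Theorem 3.5

*Proof.* Take $\eta=\frac18\min\{p_*,\ \epsilon p_{\min}/(1+\psi_{\max})\}$. Then $r\le\epsilon$, and the sample sizes meet the requirement of Lemma 3.1. Lemma 3.3 gives (i). For (ii), replace $\epsilon$ by $\min\{\epsilon,\gamma\Delta/(8K)\}$ in this choice and apply Lemma 3.4 on the same event. $\square$

## B. Alignment of the Eigenvalues

### B.1. The Eigenvector Equation

Let $\Psi=\operatorname{diag}(\psi)$ and $E_u=\widehat\Lambda_u-\Lambda_u$. On $\mathcal E$, Lemma 3.2 and the relation $\Lambda_{\mathcal T}=\Psi\Lambda_{\mathcal S}$ give
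$$R=\widehat M_{\mathcal T}\widehat M_{\mathcal S}^{-1}=C_c(\Psi+F)C_c^{-1},\qquad F=(E_{\mathcal T}-\Psi E_{\mathcal S})\widehat\Lambda_{\mathcal S}^{-1},\qquad\|F\|\le r.\tag{2}$$
Since $\widehat M_{\mathcal S}^{-1}=\widehat W\widehat W^\top$, we also have $R\widehat W^{-\top}v_k=\lambda_k\widehat W^{-\top}v_k$. The columns of $\widehat C$ are thus eigenvectors of $R$.

### B.2. Proof for Lemma 3.4

*Proof.* Write $\widehat W^{-\top}v_k=C_cz$, and split $z=z_ke_k+w$ with $w_k=0$. By (2), $(\Psi-\lambda_kI)z=-Fz$. Lemma 3.3 gives $|\psi(h)-\lambda_k|\ge\Delta-r$ for $h\ne k$, so
$$(\Delta-r)\|w\|\le r\,(|z_k|+\|w\|).$$
As $2r\le\Delta/4$ and $z\neq0$, this forces $z_k\ne0$. Rescale so that $z_k=1$. Then $\|w\|\le r/(\Delta-2r)\le\gamma/(6K)$. The columns of $C_c$ are probability vectors, so
$$\|C_cz-C_ce_k\|_1\le\|w\|_1\le\frac{\gamma}{6\sqrt K}.$$
In particular, $C_cz$ has positive sum, and normalizing it moves it by at most a further $\gamma/(6\sqrt K)$ in $\ell_1$ norm. This holds for every $k$, so $\|\widehat C-C_c\|_F\le\gamma/3$.

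Each objective value in line 5 is therefore within $\gamma/3$ of $\|I-C_cT\|_F$. By the definition of $\gamma$, the unique minimizer is $T=I$. $\square$

## C. Degenerate Cases

### C.1. Proof for Proposition 4.1

*Proof.* Take independent samples of size $n$ in the two domains, and let $\epsilon=1/4$. A guarantee of the stated form would bound the failure probability by $6e^{-\kappa n}$ for some $\kappa>0$ and all large $n$.

Let $P_u$ be the law of $(f_a,f_b,f_c)$ on $[K]^3$. If $Q$ is a law for which $nQ$ has integer entries, the empirical law equals $Q$ with probability at least $(n+1)^{-K^3}e^{-n\,\mathrm{KL}(Q\|P_u)}$ (Cover & Thomas, 2006, Theorem 11.1.4).

In both examples below, each $P_u$ is rational and has full support. We exhibit rational laws $Q_t\to P_{\mathcal T}$ such that the error exceeds $1/4$ when the empirical laws are $(P_{\mathcal S},Q_t)$. Choosing $t$ with $\mathrm{KL}(Q_t\|P_{\mathcal T})<\kappa$ then gives a contradiction. One may take $x=(h,f_a,f_b,f_c)$, so the examples also satisfy the disjoint-support assumption of the original paper.

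**A missing intent** Let all confusion matrices equal $\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$, with $p_{\mathcal S}=(\frac12,\frac12)$ and $p_{\mathcal T}=(1,0)$. Under $P_{\mathcal T}$, the three outputs are independent with law $m=(\frac23,\frac13)^\top$.

For rational $t\in(0,1)$, define $Q_t$ as follows. Draw $f_c$ from $m$. Independently, each of $f_a$ and $f_b$ copies $f_c$ with probability $t$ and is otherwise drawn afresh from $m$. With $D=\operatorname{diag}(m)$ and the invertible matrix $B=tI+(1-t)m\mathbf 1^\top$, line 1 gives
$$\widehat M_{\mathcal T}=DB^\top(BDB^\top)^{-1}BD=D\succeq I/3 .$$
Since $0\prec\widehat M_{\mathcal S}\preceq I$, both eigenvalues are at least $1/3$. One of the true ratios is $0$.

**A tie** Let $p_{\mathcal S}$ be uniform and $p_{\mathcal T}=(\frac14,\frac14,\frac12)$, so that $\psi=(\frac34,\frac34,\frac32)$. Let all confusion matrices equal the strictly column diagonally dominant matrix
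$$A=\frac1{100}\begin{pmatrix}51&1&1\\1&51&48\\48&48&51\end{pmatrix}.$$
Put $d=(2,-1,0)^\top$ and $Q_t=P_{\mathcal T}+t\big((Ad)^{\otimes3}-(Ae_3)^{\otimes3}\big)$. For small rational $t>0$, this is a probability law. Its pair marginals all equal $AGA^\top$, where $G=\Lambda_{\mathcal T}+t(dd^\top-e_3e_3^\top)$. Hence $R=A(3G)A^{-1}$.

The matrix $3G$ has simple eigenvalues $\frac34+15t$, $\frac34$ and $\frac32-3t$, with eigenvectors $d$, $(1,2,0)^\top$ and $e_3$. The corresponding columns of $\widehat C$ are
$$g_1=\tfrac1{198}(101,-49,48)^\top,\qquad g_2=\tfrac1{300}(53,103,144)^\top,\qquad g_3=\tfrac1{100}(1,48,51)^\top .$$
Line 5 maximizes the trace. Both orders with $g_3$ last have trace below $1.37$, whereas $(g_1,g_3,g_2)$ has trace above $1.47$. Intent 3 therefore receives a value of at most $\frac34+15t$, although $\psi(3)=\frac32$. $\square$

### C.2. Proof for Proposition 4.2

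*Proof.* Work on $\mathcal E$ and fix $h$. The pair $(\lambda_h,C_ce_h)$ is feasible in (1). By (2), Lemma 3.3 and $\|C_c\|\le\sqrt K$, its residual is at most $2\sqrt K\,r$. An optimal pair $(\lambda,\xi)$, with $\xi=C_cz$, therefore satisfies
$$\|(\Psi+F-\lambda I)z\|\le2\sqrt K\,r/\sigma .$$
Take coordinate $h$. Since $\|z\|_1\ge\|\xi\|_1=1$ and $\sigma\le1$,
$$|\psi(h)-\lambda|\,|z_h|\le\frac{3\sqrt K\,r}{\sigma}\|z\|_1 .$$

To bound $|z_h|$ from below, use
$$\xi_i\ge(C_c)_{ii}|z_i|-\sum_{j\ne i}(C_c)_{ij}|z_j|\quad(i\ne h),\qquad \xi_h\le\sum_j(C_c)_{hj}|z_j|.$$
Because $\xi_h\ge1/2$ and the columns of $C_c$ sum to one,
$$0\ \ge\ \sum_{i\ne h}\xi_i-\xi_h\ \ge\ \sum_{j\ne h}\big(2(C_c)_{jj}-1\big)|z_j|-|z_h|\ \ge\ \theta\sum_{j\ne h}|z_j|-|z_h| .$$
As $\theta\le1$, this gives $\|z\|_1\le2|z_h|/\theta$. Hence $|\psi(h)-\lambda|\le6\sqrt K\,r/(\sigma\theta)$. Now argue as in Appendix A.4 with $\epsilon$ replaced by $\sigma\theta\epsilon/(6\sqrt K)$. $\square$
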